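\documentclass[reprint,amsmath,amssymb,aps,prl,floatfix]{revtex4-2}
\usepackage{bm}
\usepackage[bookmarks=false,linkcolor=blue,urlcolor=blue,colorlinks,citecolor=blue]{hyperref}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Minimal signature encoders for arbitrary braid statistics\\ (anyons = bosons + one)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the plane, the Vandermonde polynomial converts fermions into bosons. We show that every $r$-dimensional representation of the braid group, abelian or not, has a counterpart of this polynomial: a holomorphic $r\times r$ matrix that carries the prescribed braiding and is invertible at every collision-free configuration. Every planar anyon model of finite rank $r$ is therefore unitarily equivalent to bosons coupled, through a gauge field, to one $r$-level ancilla. This settles the statistics transmutation problem in the plane and gives an exact, universal representation of non-abelian wavefunctions. For $N\ge 2g+1$ particles on a closed orientable surface of genus $g$, we prove that $r+g+1$ levels suffice for every unitary statistics, and that this bound is attained when $N$ is even. Finally, in the plane, an encoder with $4r$ levels, defined almost everywhere, raises the kinetic energy by a factor independent of $N$ and $r$. The factor is at most $8$ for abelian anyons. For non-abelian anyons it depends only on the distance of the pair-exchange eigenvalues from $1$, which we assume is nonzero.
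\end{abstract}

\maketitle

Identical particles moving on a surface need not be bosons or fermions. Their exchanges form a braid group, and each unitary representation $\rho$ of that group defines a possible statistics~\cite{LM,Wilczek}. Representations of dimension $r>1$ describe non-abelian anyons, which arise in the theory of fractional quantum Hall liquids and underlie topological quantum computation~\cite{Nayak}.

A wavefunction of $N$ such particles is multivalued. It has $r$ components, and carrying the configuration $\bm R$ around a braid $b$ mixes them:
\begin{equation}
\psi(b\bm R)=\rho(b)\,\psi(\bm R). \label{braid}
\end{equation}
We ask whether all solutions of Eq.~\eqref{braid} can be written, through one fixed factor, in terms of ordinary symmetric functions, and how many such functions are needed.

For fermions this question has been studied closely because of its role in neural network wavefunctions~\cite{ChenLu,Ye,FermiSets,CarleoRossi}. Fu~\cite{Fu} isolated the essential ingredient, a \emph{signature encoder}: a fixed antisymmetric map that vanishes only at collisions. It turns fermions into bosons accompanied by one ancilla. In the plane the complex Vandermonde polynomial is an encoder of the smallest possible size.

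For abelian anyons, a fractional power of the same polynomial gives the familiar flux attachment. The non-abelian case is known as the \emph{statistics transmutation} problem~\cite{MS,LQ}. Solutions of Knizhnik--Zamolodchikov equations supply encoders for particular representations~\cite{Kohno}, and Adem, Cohen and Cohen~\cite{ACC} showed that unitary representations of the \emph{pure} braid group define stably trivial bundles. For identical particles, Lundholm and Qvarfordt~\cite{LQ} treat all abelian models and show that some multiple of any model can be transmuted. They record the classification of the higher-rank bundles for $N>2$ as open.

In this work we solve the problem in the plane: \emph{every} finite-dimensional representation of the braid group has a square, holomorphic signature encoder (Theorem~1). Exactly $r$ unconstrained symmetric functions therefore describe all wavefunctions. On a closed orientable surface of genus $g$, which includes periodic boundary conditions, extra functions can be necessary. For unitary $\rho$ and $N\ge2g+1$ we show that $g+1$ extra functions suffice, however large $N$ and $r$ are (Theorem~2). For even $N$, some statistics needs all of them (Theorem~3).

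We then turn to the energy of the bosonic wavefunction in the plane. Ordinary flux attachment can multiply the kinetic energy by a factor of order $N$. A fourfold larger ancilla removes this growth for all abelian anyons, and for all non-abelian anyons whose pair exchange has no eigenvalue $1$ (Theorem~4). The encoder used there is defined almost everywhere and need not be continuous.

\section{Anyon-Boson Transformation}

Let $\Sigma$ be the plane $\CC$ or a closed Riemann surface, and let $X=X_N(\Sigma)$ be the space of $N$-element subsets of $\Sigma$, with $N\ge2$. Write $\tilde X$ for its universal cover and $B=\pi_1(X)$. In the plane, $B$ is the braid group $B_N$, generated by the exchanges $\sigma_1,\dots,\sigma_{N-1}$. A wavefunction is a map $\psi:\tilde X\to\CC^r$ obeying Eq.~\eqref{braid}. Equivalently, it is a section of a flat vector bundle $E$ of rank $r$ over $X$.

Extending the definition of Ref.~\cite{Fu}, we call a continuous map $\bm\eta:\tilde X\to\CC^{m\times r}$ a \emph{signature encoder with $m$ levels} if it has the following two properties.

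\textbf{Property 1.} $\bm\eta(b\bm R)=\bm\eta(\bm R)\rho(b)^{-1}$ for all $b\in B$.

\textbf{Property 2.} $\bm\eta(\bm R)$ has rank $r$ at every point of $\tilde X$.

For unitary $\rho$, the matrix $\hat{\bm\eta}=\bm\eta(\bm\eta^*\bm\eta)^{-1/2}$ is again an encoder, and $\hat{\bm\eta}^*\hat{\bm\eta}=1$. The formulas
\begin{equation}
\Psi=\hat{\bm\eta}\,\psi,\qquad \psi=\hat{\bm\eta}^*\Psi \label{lift}
\end{equation}
then relate $\psi$ to a single-valued, symmetric, $\CC^m$-valued function with $|\Psi|=|\psi|$. We read $\Psi$ as a state of $N$ bosons and one $m$-level ancilla.

Necessarily $m\ge r$. When $m=r$, Eq.~\eqref{lift} is a unitary map onto all such bosonic states. It commutes with every symmetric scalar potential, and for smooth $\bm\eta$ it gives
\begin{equation}
|\nabla\psi|^2=|(\nabla+\mathcal A)\Psi|^2,\qquad \mathcal A=\hat{\bm\eta}\nabla\hat{\bm\eta}^*, \label{gauge}
\end{equation}
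where $\mathcal A$ is a single-valued $U(r)$ gauge field on $X$. This is statistics transmutation.

\textbf{Remark.} An encoder with $m$ levels is the same thing as an embedding of $E$ in the trivial bundle $\CC^m$. We will use the standard \emph{stable range} for complex bundles~\cite{Husemoller}. Over a finite complex of dimension at most $2n$, every bundle is stably equivalent to one of rank $n$, and stably isomorphic bundles of equal rank $\ge n$ are isomorphic.

\section{Signature Encoder}

The Chern classes of a flat bundle are torsion, and the cohomology of $X$ has torsion in arbitrarily high degrees as $N$ grows. One might therefore expect $m-r$ to grow with $N$. What prevents this is that flat bundles are \emph{algebraic}, and $X$ carries very few algebraic bundles.

\subsection{The Plane}

We rely on three published results.

(A) \emph{Algebraicity}~\cite{Deligne}. On a smooth complex algebraic variety, taking monodromy is an equivalence from algebraic vector bundles with a regular flat connection to finite-dimensional representations of the fundamental group.

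(B) \emph{Cancellation}. On a smooth affine complex variety of dimension $D$, a stably trivial algebraic bundle of rank $r\ge D-1$ is trivial. This is due to Bass~\cite{Bass} for $r>D$, to Suslin~\cite{Suslin} for $r=D$, and to Fasel, Rao and Swan~\cite{FRS} for $r=D-1$.

(C) \emph{Rank gap}~\cite{Formanek}. An irreducible complex representation of $B_N$ has dimension $1$ or at least $N-2$.

The key observation is that, once the center of mass is removed, the ranges in (B) and (C) meet exactly.

\textbf{Theorem 1.} \emph{Every representation $\rho:B_N\to GL_r(\CC)$ has a holomorphic signature encoder with $r$ levels. It can be chosen so that $d\bm\eta\,\bm\eta^{-1}$ is a matrix of symmetric rational one-forms in $z_1,\dots,z_N$, with poles only at collisions. In particular, every flat complex vector bundle over $X_N(\CC)$ is trivial as a vector bundle.}

\emph{Proof.} Identify a configuration with the polynomial $\prod_i(t-z_i)$. Splitting off the center of mass gives $X\cong\CC\times Y$, where $Y$ consists of the polynomials
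\[
t^N+a_2t^{N-2}+\dots+a_N
\]
with nonzero discriminant $\delta$. Thus $\pi_1(Y)=B_N$, and $Y$ is smooth and affine of dimension $D=N-1$. Its coordinate ring is $\mathcal R[1/\delta]$, where $\mathcal R=\CC[a_2,\dots,a_N]$. By (A), $\rho$ is the monodromy of an algebraic connection on a projective $\mathcal R[1/\delta]$-module $M$ of rank $r$.

First, $M$ is stably free. A finite generating set of $M$ spans an $\mathcal R$-module $M_0$ with $M=M_0[1/\delta]$. By Hilbert's syzygy theorem, $M_0$ has a finite resolution by finitely generated free modules. Inverting $\delta$ gives such a resolution of $M$, and it splits because $M$ is projective.

Next, $M$ is free. Suppose that $\rho$ is irreducible. By (C), either $r=1$ or $r\ge N-2=D-1$. In the first case $M$ equals its top exterior power, which is free for any stably free module. In the second case (B) applies. For general $\rho$, a composition series gives, by (A), a filtration of $M$ whose successive quotients are free by what we just proved. Extensions of free modules split, so $M$ is free.

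Finally, choose a basis of $M$. In this basis the connection is $d-A$, where $A$ is a matrix of regular one-forms on $Y$. Let $\bm\eta$ be a fundamental solution of
\begin{equation}
d\bm\eta=A\,\bm\eta
\end{equation}
on the universal cover. It is holomorphic and everywhere invertible. Its columns are the coordinates of a flat frame of $E$, and choosing the standard flat frame gives Property~1. Pulled back to the variables $z_i$, the entries of $A$ are symmetric and rational, with denominators that are powers of $\delta=\prod_{i<j}(z_i-z_j)^2$. \hfill$\square$

For $\rho(\sigma_i)=e^{i\pi\alpha}$ one may take $\eta=\prod_{i<j}(z_i-z_j)^{-\alpha}$, and $\alpha=-1$ is the fermionic encoder of Ref.~\cite{Fu}. For the $N$-dimensional permutation representation one may take the Vandermonde \emph{matrix} $\eta_{kj}=z_j^{k-1}$. Theorem~1 provides such a matrix for every other statistics, including Ising and Fibonacci anyons, at every particle number.

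\subsection{Closed Surfaces}

On a closed surface $E$ can be nontrivial. Its topology is nevertheless controlled by a space whose dimension does not depend on $N$.

\textbf{Theorem 2.} \emph{Let $\Sigma$ be closed of genus $g$, and let $N\ge2g+1$. Every representation $\rho:B\to U(r)$ has a signature encoder with $r+g+1$ levels. On the sphere, $r$ levels suffice if and only if $\det\rho(\sigma_1)=1$.}

\emph{Proof. Step 1: a space of complex dimension $g+1$.} Let $S=\mathrm{Sym}^N\Sigma$, so that $X=S\setminus\Delta$ with $\Delta$ the irreducible hypersurface of collisions. Let $J$ be the $g$-dimensional complex torus of line bundles of degree $N$ on $\Sigma$. Since $N\ge2g-1$, we have $S=\PP(\mathcal V)$, the space of lines in a vector bundle $\mathcal V\to J$ with fibers $H^0(\Sigma,L)$~\cite{ACGH}. A configuration corresponds to the section, unique up to scale, whose zeros it is.

Fix $p\in\Sigma$. Taking the value and first derivative of a section at $p$ maps $\mathcal V$ to a bundle $\mathcal W$ of rank two. This map is onto, because $\deg L(-2p)>2g-2$ implies $H^1(\Sigma,L(-2p))=0$. Let $S'\subset S$ be the open set where $p$ is not a multiple zero. We obtain
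\begin{equation}
\pi:\ X\subset S'\longrightarrow P=\PP(\mathcal W),\qquad \dim_\CC P=g+1 .
\end{equation}
The map $S'\to P$ is a Zariski locally trivial bundle of affine spaces, and hence a homotopy equivalence.

For smooth quasi-projective varieties, pullback along such a bundle is bijective on the Grothendieck group $K_0$ of algebraic bundles, and restriction to an open set is surjective~\cite{Quillen}. By (A), $E$ is algebraic. Hence
\begin{equation}
[E]=\pi^*\gamma\quad\text{for some }\gamma\in K_0(P). \label{class}
\end{equation}
From now on we regard all bundles as topological.

\emph{Step 2: rank $r\ge N-2$.} By the stable range, there is a bundle $F$ of rank $g+1$ on $P$ such that $\gamma+[F]$ is trivial. Then $E\oplus\pi^*F$ is stably trivial of rank $m=r+g+1$. If $g\ge1$, then $2m\ge2N=\dim_{\mathbb R}X$. If $g=0$, then $X=\PP^N\setminus\Delta$ is affine, so it has the homotopy type of a complex of dimension at most $N\le2m$~\cite{AF}. In both cases $E\oplus\pi^*F$ is trivial, which gives the encoder.

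\emph{Step 3: rank $r\le N-3$.} We claim that $E$ is itself the pullback of a bundle on $P$. This is enough, since any bundle on $P$ has a complement of rank $g+1$ in a trivial bundle. As $\rho$ is unitary, it suffices to prove the claim for irreducible $\rho$.

By (C), the restriction of $\rho$ to the braid group of a disc is a sum of characters. The braid relations then force $\rho(\sigma_1)=\dots=\rho(\sigma_{N-1})$. The group $B$ is generated by the $\sigma_i$ together with $2g$ loops of the first particle that commute with $\sigma_2$~\cite{Bellingeri}. So $\rho(\sigma_1)$ commutes with $\rho(B)$, and it is a scalar by Schur's lemma.

The surjection $B\to\pi_1(S')\cong\pi_1(P)$ has kernel normally generated by a small loop around $\Delta$, that is, by $\sigma_1$. The projectivization of $E$ is therefore pulled back from a flat $PU(r)$ bundle on $P$. The obstruction to lifting that bundle to a vector bundle is a torsion class in $H^3(P;\ZZ)$. This group is torsion free, because $P$ is the projectivization of a vector bundle over a torus. Hence
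\[
E\cong\pi^*E_0\otimes\lambda
\]
for a bundle $E_0$ on $P$ and a line bundle $\lambda$ on $X$. By Eq.~\eqref{class}, $r\,c_1(\lambda)$ lies in $\pi^*H^2(P;\ZZ)$.

Let $\Delta^\circ$ be the smooth part of $\Delta\cap S'$. Deleting the singular part, which has complex codimension at least two in $S'$, does not change $H^2(S';\ZZ)$. The Gysin sequence thus reads
\[
H^2(P;\ZZ)\xrightarrow{\ \pi^*}H^2(X;\ZZ)\longrightarrow H^1(\Delta^\circ;\ZZ).
\]
The last group is torsion free, so $c_1(\lambda)$ itself lies in the image of $\pi^*$. Thus $\lambda$ is a pullback, and the claim follows.

\emph{Step 4: the sphere.} Here $P=\PP^1$, where every bundle is the sum of its determinant and a trivial bundle. The group $B$ is generated by conjugates of $\sigma_1$. If $\det\rho(\sigma_1)=1$, then $\det E$ is trivial, and Eq.~\eqref{class} shows that $E$ is stably trivial. It is therefore trivial when $r=1$ or $2r\ge N$. In the remaining cases $r\le N-3$. Then $E$ is a pullback from $\PP^1$ by Step~3, so $E\cong\det E\oplus\CC^{r-1}$ is again trivial.

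Conversely, if $E$ is trivial, then so is $\det E$, and the character $\det\rho$ is the exponential of a homomorphism $B\to i\mathbb R$. Since $H_1(X;\ZZ)=\ZZ/(2N-2)$ is finite, $\det\rho=1$. \hfill$\square$

\subsection{Optimality}

\textbf{Theorem 3.} \emph{Let $\Sigma$ be closed of genus $g$, and let $N\ge2g+2$ be even. The permutation representation $B\to S_N\to U(N)$, of rank $r=N$, has no signature encoder with fewer than $r+g+1$ levels.}

\emph{Proof.} A smaller encoder would give $E$ a complement of rank at most $g$, forcing $c_{g+1}(-E)=0$. We show that this class is nonzero modulo $2$.

The fiber of $E$ is the space of functions on the configuration. So $E$ is the restriction of the tautological bundle on $S$ associated with $\mathcal O_\Sigma$. The total Chern class of that bundle is~\cite[Ch.~VIII, \S2]{ACGH}
\begin{equation}
(1-x)^{N+g-1}\exp\frac{\theta}{1-x}. \label{chern}
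\end{equation}
Here $x$ is the class of the configurations containing $p$, and $\theta$ is pulled back from the theta class of $J$. The classes $\theta_j=\theta^j/j!$ are integral and vanish for $j>g$. The formula holds integrally because $H^*(S;\ZZ)$ is torsion free.

Inside $X$, the configurations containing $p$ form a closed submanifold $\iota:Z\hookrightarrow X$, with $Z\cong X_{N-1}(\Sigma\setminus p)$ and trivial normal bundle. Hence $x|_Z=0$, and $x^2=0$ on $X$. Inverting Eq.~\eqref{chern} now gives
\[
c_{g+1}(-E)=(-1)^g(N+2g-1)\,x\,\theta_g .
\]
The coefficient is odd. Equation~\eqref{chern} also gives $\theta_g|_Z=c_g(E|_Z)$, so
\begin{equation}
c_{g+1}(-E)\equiv\iota_!\,c_g(E|_Z)\pmod 2, \label{push}
\end{equation}
where $\iota_!$ is the Gysin map.

The map $\iota_!$ is injective modulo $2$. Indeed, the computation of B\"odigheimer, Cohen and Taylor~\cite{BCT} gives, for the Betti numbers modulo $2$,
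\[
b_k(X)=b_k\big(X_N(\Sigma\setminus p)\big)+b_{k-2}\big(X_{N-1}(\Sigma\setminus p)\big).
\]
Thus in the exact sequence $H^{k-2}(Z)\to H^k(X)\to H^k(X\setminus Z)$ the first map has no kernel.

It remains to see that $c_g(E|_Z)\not\equiv0$, which is clear for $g=0$. Otherwise choose $g$ disjoint one-holed tori $\Sigma_1,\dots,\Sigma_g$ in $\Sigma\setminus p$. Put two particles in each, and fix the remaining ones elsewhere. Over $\prod_iX_2(\Sigma_i)$, the bundle $E$ is the sum of a trivial bundle and the complexified sign bundles $L_1,\dots,L_g$ of the factors.

Let $w_i\in H^1(X_2(\Sigma_i);\ZZ/2)$ be the sign character, so that $c_1(L_i)\equiv w_i^2$. On a one-holed torus, $\sigma_1^2$ is trivial in the abelianized braid group~\cite{Bellingeri}. Hence $w_i$ does not lift to $\ZZ/4$, which means $w_i^2\ne0$. By the K\"unneth formula, $c_g\equiv w_1^2\cdots w_g^2\neq0$. Equation~\eqref{push} completes the proof. \hfill$\square$

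\section{Universal Representation}

We now combine the encoder with symmetric features, as was done for fermions in Ref.~\cite{Fu}. In the plane, the power sums
\[
\xi_k=\sum_{i=1}^Nz_i^k,\qquad k=1,\dots,N,
\]
identify $\CC^N/S_N$ homeomorphically with $\CC^N$. Let $\rho$ be unitary, and let $\hat{\bm\eta}$ be the unitary matrix obtained from Theorem~1. By Eq.~\eqref{lift}, the formula
\begin{equation}
\psi(\bm R)=\hat{\bm\eta}(\bm R)^*\,f\big(\bm\xi(\bm R)\big) \label{rep}
\end{equation}
is a bijection between continuous wavefunctions and continuous functions $f:\bm\xi(X)\to\CC^r$. No symmetry is required of $f$. It has $2N$ real inputs and $r$ complex outputs, exactly as many as $\psi$ itself.

This bijection preserves pointwise errors: $|\psi-\psi'|=|f-f'|$. If $|\psi|$ tends to zero at collisions, then $f$ extends by zero to a continuous function on all of $\CC^N$. An ordinary neural network approximates this $f$ uniformly on compact sets~\cite{Pinkus}. Equation~\eqref{rep} then approximates $\psi$ uniformly on bounded regions, with the same error and with exact braiding.

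On a closed surface with $N\ge2g+1$, Theorem~2 likewise expresses every continuous wavefunction as $\hat{\bm\eta}^*f$, where $f$ is an arbitrary continuous map $X\to\CC^{r+g+1}$. Periodic boundary conditions therefore cost at most two extra outputs.

\section{Kinetic Energy}

Return to the plane, with $\rho$ unitary. Let $T[\psi]=\int_X|\nabla\psi|^2$, and define $T[\Psi]$ in the same way, without any gauge field. Write the eigenvalues of $\rho(\sigma_1)$ as $e^{i\pi\beta_a}$ with $\beta_a\in(-1,1]$, and set
\[
\beta=\min_a|\beta_a|,\quad d_i=\min_{j\ne i}|z_i-z_j|,\quad W=\sum_id_i^{-2}.
\]
Below, $C$ and $c$ denote positive absolute constants.

An encoder of minimal size can make $\Psi$ oscillate much faster than $\psi$. Take $r=m=1$ and any $C^1$ encoder $e^{i\Theta}$. The period of $d\Theta$ around one exchange has modulus at least $\pi\beta$, and a full rigid rotation is homologous to $N(N-1)$ exchanges. The average of $|\nabla\Theta|^2$ over a rotation orbit is therefore at least
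\[
\frac{\beta^2N^2(N-1)^2}{4\sum_i|z_i|^2}.
\]
Let $\psi$ be a normalized product of identical real bumps on $N$ disjoint unit discs within distance $C\sqrt N$ of the origin. Then $T[\psi]\le CN$, while some rotated copy of $\psi$ has $T[e^{i\Theta}\psi]\ge c\beta^2N^2$. The energy is multiplied by at least $c\beta^2N$, whatever the choice of $\Theta$. A larger ancilla avoids this.

\textbf{Theorem 4.} \emph{For every $\rho:B_N\to U(r)$ there is a map $U\in H^1_{\rm loc}(\tilde X;\CC^{4r\times r})$, with Property~1 and $U^*U=1$ almost everywhere, such that}
\begin{equation}
T[U\psi]\le8\,T[\psi]+C\int_X W|\psi|^2 \label{energy}
\end{equation}
\emph{for all smooth wavefunctions with compact support in $X$. If $\beta>0$, then $T[U\psi]\le C\beta^{-2}T[\psi]$. If $r=1$, then $T[U\psi]\le8\,T[\psi]$ for every $\beta$.}

The last two bounds extend by closure to the Friedrichs form domain. We take $U$ to minimize the Dirichlet energy and exploit its stability. Summing the second variation over a basis of the target is the classical argument for harmonic maps into spheres~\cite{SU,KS}; here we apply it to matrices with orthonormal columns.

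\emph{Proof. Step 1: a minimizer.} Put $m=4r$, and let $\Omega\subset X$ be open with compact closure. Minimize $\int_\Omega|\nabla U|^2$, in the Hilbert--Schmidt norm, over $H^1$ bundle maps $U:E|_\Omega\to\CC^m$ with $U^*U=1$. This class is nonempty by Theorem~1. A minimizing sequence has a subsequence that converges weakly in $H^1$ and almost everywhere, so a minimizer exists. For it, set
\[
G=\sum_\mu\partial_\mu U^*\partial_\mu U,\quad \varepsilon=\frac{\tr G}{r},\quad Q=1-UU^*.
\]

\emph{Step 2: stability.} Let $V:E|_\Omega\to\CC^m$ be a bounded $H^1$ bundle map with $U^*V=0$. The maps $(U+tV)(1+t^2V^*V)^{-1/2}$ are admissible, and in $H^1\cap L^\infty$ they equal
\[
U+tV-\tfrac12t^2\,UV^*V+O(t^3).
\]
The coefficient of $t^2$ in their energy is nonnegative. Since $\partial_\mu U^*\,U$ is anti-Hermitian and $\partial_\mu(V^*V)$ is Hermitian, the trace of their product has no real part. What remains is
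\begin{equation}
\int\tr(G\,V^*V)\le\int|\nabla V|^2. \label{stab}
\end{equation}

Let $\psi$ be a Lipschitz section with compact support in $\Omega$. Take $V_a=Qe_a\psi^*$, where $e_1,\dots,e_m$ is the standard basis of $\CC^m$. Using $\tr Q=3r$ and $\tr(Q\,\partial_\mu Q)=0$, we find
\begin{align*}
\sum_a\tr(G\,V_a^*V_a)&=3r\,\langle\psi,G\psi\rangle,\\
\sum_a|\nabla V_a|^2&=3r\,|\nabla\psi|^2+|\nabla Q|^2|\psi|^2 .
\end{align*}
Moreover $-\partial_\mu Q=Q\,\partial_\mu U\,U^*+U\,\partial_\mu U^*\,Q$, and the two terms are orthogonal. Hence $|\nabla Q|^2=2|Q\nabla U|^2\le2r\varepsilon$. Summing Eq.~\eqref{stab} over $a$ gives
\begin{equation}
\int\langle\psi,G\psi\rangle\le T[\psi]+\frac23\int\varepsilon|\psi|^2. \label{key}
\end{equation}
If $r=1$, then $G=\varepsilon$, so the left side is at most $3T[\psi]$.

\emph{Step 3: localization.} For general $r$ we must bound $\varepsilon$. Let $\varphi$ be a real Lipschitz function with compact support in $\Omega$, supported in a simply connected open subset of $X$. Apply Eq.~\eqref{key} to $\varphi$ times each vector of a flat orthonormal frame, and sum. This yields
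\begin{equation}
\int\varepsilon\varphi^2\le3\int|\nabla\varphi|^2. \label{local}
\end{equation}

Choose a real smooth function $h$, compactly supported in $|z|<1/5$, with $\int h^2=1$. For an ordered configuration $\bm R$ and for $\bm y\in\CC^N$, put
\[
\chi_{\bm y}(\bm R)=\prod_ih_i,\qquad h_i=\frac1{d_i}\,h\Big(\frac{y_i-z_i}{d_i}\Big).
\]
Then $\int h_i^2\,dy_i=1$, and so $\int h_i\nabla h_i\,dy_i=0$. Together with $|\nabla d_i|\le\sqrt2$, this gives
\[
\int\chi_{\bm y}^2\,d\bm y=1,\qquad\int|\nabla\chi_{\bm y}|^2\,d\bm y\le CW .
\]

Where $\chi_{\bm y}(\bm R)\neq0$, we have $|y_i-y_j|\ge\frac35|z_i-z_j|\ge\frac35d_i$ for $j\ne i$. Hence $|z_i-y_i|<\frac13\min_{j\ne i}|y_i-y_j|$. So $\chi_{\bm y}$ is supported in a product of disjoint discs, which is simply connected and embeds in $X$.

We may therefore apply Eq.~\eqref{local} to $\varphi=\phi\chi_{\bm y}$, for any real Lipschitz $\phi$ with compact support in $\Omega$. Integrating over $\bm y$, and cancelling the factor $N!$ due to the ordering, we get
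\begin{equation}
\int\varepsilon\phi^2\le3\int|\nabla\phi|^2+C\int W\phi^2. \label{global}
\end{equation}
Take $\phi=|\psi|$, for which $|\nabla\phi|\le|\nabla\psi|$. Then Eq.~\eqref{key} becomes
\[
\int\langle\psi,G\psi\rangle\le3\,T[\psi]+C\int W|\psi|^2 .
\]
Since $T[U\psi]\le2T[\psi]+2\int\langle\psi,G\psi\rangle$, this proves Eq.~\eqref{energy} on $\Omega$. For $r=1$, Step~2 gives the same bound without the $W$ term.

\emph{Step 4: the whole space.} Exhaust $X$ by such sets $\Omega$. By Eq.~\eqref{global}, the minimizers are bounded in $H^1$ near each compact set. A subsequence converges weakly in $H^1_{\rm loc}$ and almost everywhere. The limit satisfies $U^*U=1$ and inherits the bounds on $T[U\psi]$ by lower semicontinuity.

\emph{Step 5: exclusion.} It remains to prove
\begin{equation}
\beta^2\int W|\psi|^2\le C\,T[\psi]. \label{hardy}
\end{equation}
This is an anyonic analogue of the nearest-neighbor inequality of Lieb and Yau~\cite{LY,FHLS}. We use the pair rotations of Refs.~\cite{LS,LQ}.

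Call a pair $\{i,j\}$ at distance $s_{ij}$ \emph{isolated} if no other particle lies within $0.6\,s_{ij}$ of its midpoint. Rotating an isolated pair about its midpoint keeps it isolated. Rotation through an angle $\vartheta\in[0,\pi]$ traces a braid conjugate to $\sigma_1^{\pm1}$, so the Fourier frequencies of $\psi$ in $\vartheta$ have modulus at least $\beta$. Also $|\partial_\vartheta\psi|^2\le\frac12s_{ij}^2(|\nabla_i\psi|^2+|\nabla_j\psi|^2)$. On the set $I_{ij}$ of ordered configurations in which the pair is isolated, it follows that
\begin{equation}
2\beta^2\int_{I_{ij}}\frac{|\psi|^2}{s_{ij}^2}\le\int_{I_{ij}}\big(|\nabla_i\psi|^2+|\nabla_j\psi|^2\big). \label{pair}
\end{equation}

An isolated pair has $d_i,d_j\ge s_{ij}/10$. The isolated partners of particle $i$ thus lie within $10d_i$ of it and at least $d_i/10$ from each other, so there are at most $C$ of them. Summing Eq.~\eqref{pair} over pairs therefore proves Eq.~\eqref{hardy}, provided that
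\begin{equation}
W\le C\sum_{\{i,j\}\ \rm isolated}s_{ij}^{-2}. \label{geom}
\end{equation}

To see this, let $n(i)$ be a nearest neighbor of $i$, and call $i$ \emph{terminal} if $d_{n(i)}\ge0.9\,d_i$. In that case every other particle is at squared distance at least $(\frac12+\frac{0.81}{2}-\frac14)d_i^2>0.36\,d_i^2$ from the midpoint of $\{i,n(i)\}$, so this pair is isolated.

From any $i$, follow $i\mapsto n(i)$ until the first terminal particle $t$ is reached. Each step shrinks the nearest-neighbor distance by a factor $0.9$ or better, so $d_t\le d_i$ and $|z_i-z_t|\le10\,d_i$. Fix $t$ and an integer $k\ge0$. The particles that lead to $t$ and satisfy $2^k\le d_i/d_t<2^{k+1}$ lie within $20\cdot2^kd_t$ of $z_t$ and at least $2^kd_t$ apart, so there are at most $C$ of them. Summing over $k$, the particles leading to $t$ contribute at most $Cd_t^{-2}$ to $W$. Each isolated pair accounts for at most two terminal particles, and Eq.~\eqref{geom} follows. \hfill$\square$

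\section{Discussion}

In the plane, the topology of the bundle $E$ does not distinguish one anyon model from another of the same rank. All the statistics resides in the connection, and Eq.~\eqref{gauge} writes that connection as a gauge field acting on bosons. Fermions are the rank-one case $\rho(\sigma_i)=-1$. On closed surfaces an obstruction does exist, but for $N\ge2g+1$ its cost is bounded by the genus alone.

Theorems~1 and~4 serve different purposes. The first encoder is smooth and as small as possible. The second is four times larger and controls the kinetic energy uniformly in $N$. Since $\beta$ is determined by the exchange of two particles, this control applies to Ising and Fibonacci anyons even though their rank grows exponentially with $N$.

Both are existence results, and we have not bounded the cost of evaluating either encoder. We also leave open whether the term involving $W$ in Eq.~\eqref{energy} can be dropped for non-abelian statistics with $\beta=0$. Each encoder depends only on $N$ and $\rho$, so once constructed it can be reused for every Hamiltonian.

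\begin{thebibliography}{99}

\bibitem{LM} J.~M. Leinaas and J.~Myrheim. On the theory of identical particles. {\em Nuovo Cimento B}, 37:1--23, 1977.

\bibitem{Wilczek} F.~Wilczek. Quantum mechanics of fractional-spin particles. {\em Phys. Rev. Lett.}, 49:957--959, 1982.

\bibitem{Nayak} C.~Nayak, S.~H. Simon, A.~Stern, M.~Freedman, and S.~Das Sarma. Non-Abelian anyons and topological quantum computation. {\em Rev. Mod. Phys.}, 80:1083--1159, 2008.

\bibitem{ChenLu} Z.~Chen and J.~Lu. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064, 2023.

\bibitem{Ye} H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He, and L.~Wang. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.

\bibitem{FermiSets} L.~Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.

\bibitem{CarleoRossi} G.~Carleo and R.~Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.

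\bibitem{Fu} L.~Fu. A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one). arXiv preprint, October 2025.

\bibitem{MS} J.~Mund and R.~Schrader. Hilbert spaces for nonrelativistic and relativistic ``free'' plektons (particles with braid group statistics). arXiv:hep-th/9310054, 1993.

\bibitem{LQ} D.~Lundholm and V.~Qvarfordt. Exchange and exclusion in the non-abelian anyon gas. arXiv:2009.12709, 2020.

\bibitem{Kohno} T.~Kohno. Monodromy representations of braid groups and Yang--Baxter equations. {\em Ann. Inst. Fourier}, 37(4):139--160, 1987.

\bibitem{ACC} A.~Adem, D.~Cohen, and F.~R. Cohen. On representations and $K$-theory of the braid groups. {\em Math. Ann.}, 326:515--542, 2003.

\bibitem{Husemoller} D.~Husemoller. {\em Fibre Bundles}. Springer, 3rd edition, 1994.

\bibitem{Deligne} P.~Deligne. {\em \'Equations diff\'erentielles \`a points singuliers r\'eguliers}. Lecture Notes in Math. 163, Springer, 1970. Theorem II.5.9.

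\bibitem{Bass} H.~Bass. $K$-theory and stable algebra. {\em Publ. Math. IH\'ES}, 22:5--60, 1964.

\bibitem{Suslin} A.~A. Suslin. A cancellation theorem for projective modules over algebras. {\em Dokl. Akad. Nauk SSSR}, 236:808--811, 1977.

\bibitem{FRS} J.~Fasel, R.~A. Rao, and R.~G. Swan. On stably free modules over affine algebras. {\em Publ. Math. IH\'ES}, 116:223--243, 2012.

\bibitem{Formanek} E.~Formanek. Braid group representations of low degree. {\em Proc. London Math. Soc.}, 73:279--322, 1996.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris. {\em Geometry of Algebraic Curves, Volume I}. Springer, 1985.

\bibitem{Quillen} D.~Quillen. Higher algebraic $K$-theory: I. In Lecture Notes in Math. 341, pages 85--147. Springer, 1973. Section 7.

\bibitem{AF} A.~Andreotti and T.~Frankel. The Lefschetz theorem on hyperplane sections. {\em Ann. of Math.}, 69:713--717, 1959.

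\bibitem{Bellingeri} P.~Bellingeri. On presentations of surface braid groups. {\em J. Algebra}, 274:543--563, 2004.

\bibitem{BCT} C.-F. B\"odigheimer, F.~Cohen, and L.~Taylor. On the homology of configuration spaces. {\em Topology}, 28:111--123, 1989.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. {\em Acta Numerica}, 8:143--195, 1999.

\bibitem{SU} R.~Schoen and K.~Uhlenbeck. Regularity of minimizing harmonic maps into the sphere. {\em Invent. Math.}, 78:89--100, 1984.

\bibitem{KS} M.~Karpukhin and D.~Stern. Existence of harmonic maps and eigenvalue optimization in higher dimensions. arXiv:2207.13635, 2022.

\bibitem{LY} E.~H. Lieb and H.-T. Yau. The stability and instability of relativistic matter. {\em Commun. Math. Phys.}, 118:177--213, 1988.

\bibitem{FHLS} R.~L. Frank, T.~Hoffmann-Ostenhof, A.~Laptev, and J.~P. Solovej. Hardy inequalities for large fermionic systems. arXiv:2403.12640, 2024.

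\bibitem{LS} D.~Lundholm and J.~P. Solovej. Hardy and Lieb--Thirring inequalities for anyons. {\em Commun. Math. Phys.}, 322:883--908, 2013.

\end{thebibliography}

\end{document}
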